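# Agnostic Smoothed Online Learning of Halfspaces in Polynomial Time via Soft Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online classification against an adaptive adversary who draws each input from a distribution of density at most $1/\sigma$ with respect to a base measure, and then chooses its label freely. Let $\mathsf{OPT}$ be the number of mistakes of the best halfspace in hindsight over $T$ rounds. For every isotropic log-concave base measure on $\mathbb R^d$, we show that a rescaled Perceptron makes $\tilde O(\mathsf{OPT}+d)$ mistakes, using $\mathrm{poly}(d,\log(T/\sigma))$ time per round. This is optimal up to logarithmic factors. Earlier learners take exponential time, call an oracle for an NP-hard problem, or lose a factor polynomial in $d$ or $T$. The guarantee extends to multiclass prediction and, for the Gaussian base measure, to polynomial threshold functions.

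## 1 Introduction

We consider the smoothed online classification game. Fix a base measure $\mu$ on $\mathbb R^d$ and $\sigma\in(0,1]$. In round $t=1,\dots,T$, the adversary chooses a distribution $p_t$ with $p_t(E)\le\mu(E)/\sigma$ for every event $E$. The learner sees $x_t\sim p_t$ and predicts $\hat y_t$. The adversary then chooses $y_t\in\{\pm1\}$. Both of the adversary's choices may depend on everything that has happened so far, including the learner's state. We compare
$$M:=\#\{t:\hat y_t\ne y_t\}\qquad\text{with}\qquad \mathsf{OPT}:=\min_{\deg f\le k}\#\{t:\operatorname{sgn}f(x_t)\neq y_t\}.$$
The minimum is over polynomials. The main case is $k=1$, which gives halfspaces with arbitrary offsets.

Smoothness makes this game statistically easy. For halfspaces it is also computationally easy when $\mathsf{OPT}=0$: Block and Simchowitz (2022) give an efficient learner with $\tilde O(d)$ mistakes. Restarting that learner after each inconsistency costs $\tilde O(d)$ mistakes per wrong label. This leaves open whether an efficient learner can keep the logarithmic dependence on $T/\sigma$ and pay only a logarithmic price per wrong label.

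We show that it can. Let $N$ be the dimension of the space of polynomials, so $N=d+1$ for halfspaces. Given $\varepsilon\in(0,1/2]$, the learner of Theorem 5.4 satisfies, with high probability,
$$M\le O\big(\log^a\tfrac1{\sigma\varepsilon}\big)\cdot\mathsf{OPT}+\varepsilon T+\tilde O(N)\tag{1.1}$$
in each of the following settings.

1. **Halfspaces, product measures.** Here $\mu$ is the standard Gaussian, or is uniform on $[-\sqrt3,\sqrt3]^d$ or $\{\pm1\}^d$, and $a=1$.
2. **Halfspaces, log-concave measures.** Here $\mu$ is any isotropic log-concave measure, which the learner need not know, and $a=2$.
3. **Polynomials of fixed degree $k$.** Here $\mu$ is the standard Gaussian or is uniform on $\{\pm1\}^d$, and $a=2k$.

On the Boolean cube, the last term of (1.1) is $\tilde O(N^2)$. In the other cases, $\varepsilon=1/T$ gives $M=\tilde O(\mathsf{OPT}+N)$. For fixed $\varepsilon$, the factor multiplying $\mathsf{OPT}$ depends on neither $d$ nor $T$. The learner is proper, and in the first two settings it is deterministic.

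**Table 1.** Smoothed online learning of halfspaces, with $\mu$ uniform on a ball.

| Algorithm | Mistakes | Computation |
|---|---|---|
| Experts on a cover (Haghtalab et al., 2021) | $\mathsf{OPT}+\tilde O(\sqrt{dT})$ | Exponential in $d$ |
| Haghtalab et al. (2022); Block et al. (2022) | $\mathsf{OPT}+\tilde O(\sqrt{dT})\,\mathrm{poly}(1/\sigma)$ | Risk minimization oracle |
| Cutting planes (Block and Simchowitz, 2022), with restarts | $\tilde O(d\cdot\mathsf{OPT}+d)$ | Polynomial |
| Perceptron (Block and Simchowitz, 2022) | $T^{2/3}(\mathsf{OPT}+1)^{1/3}\,\mathrm{poly}(d/\sigma)$ | Polynomial |
| This paper | $\tilde O(\mathsf{OPT}+d)$ | Polynomial |

Our starting point is the soft margin argument of Frei, Cao and Gu (2020) for i.i.d. data. They compare gradient descent with the optimal halfspace scaled by roughly $1/\gamma$. Anti-concentration pays for the points within $\gamma$ of its boundary, and a tail bound pays for the points it misclassifies. The second cost is proportional to $\mathsf{OPT}/\gamma$, so the band cannot be made very thin. We use the same accounting, but measure the comparator in a norm that changes during the game. Then $1/\gamma$ enters only through an additive logarithm, and the band can be made almost empty. The difficulty is to preserve a dimension-free tail bound as the norm changes. We do so by normalizing each example with the solution of an optimal design problem.

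Section 2 discusses earlier work. Section 3 gives the two properties of $\mu$ that we use. Section 4 describes the algorithm and shows that its preconditioner grows exponentially in $M$. Section 5 shows that such growth requires many wrong labels. Section 6 lists the remaining questions.

## 2 Related Work

Smoothed online learning goes back to Rakhlin et al. (2011). Haghtalab et al. (2021) showed that VC classes are learnable against adaptive smooth adversaries, with logarithmic dependence on $1/\sigma$. Haghtalab et al. (2022) and Block et al. (2022) gave algorithms based on empirical risk minimization, which for noisy halfspaces is NP-hard (Guruswami and Raghavendra, 2009). The closest work to ours is that of Block and Simchowitz (2022). They treat linear, multiclass and polynomial classifiers in the realizable case, and give the Perceptron bound in Table 1 for noisy labels. The latter bound needs only a weaker, directional form of smoothness.

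More is known for i.i.d. data with best error $\mathrm{opt}$. Reaching $\mathrm{opt}+\varepsilon$ in fully polynomial time is hard under lattice assumptions, even for Gaussian inputs (Diakonikolas et al., 2023). Awasthi et al. (2017) reach $O(\mathrm{opt})+\varepsilon$ for homogeneous halfspaces under isotropic log-concave marginals. On the Boolean cube, Chandrasekaran et al. (2025) reach $\mathrm{opt}^{\Omega(1)}+\varepsilon$, and near-optimal error is the subject of arXiv:2612.31815. For Gaussian polynomial threshold functions, Diakonikolas et al. (2024) reach $O(\mathrm{opt}^{1-c})+\varepsilon$ for every $c>0$. For $K$ linear classes under log-concave marginals, Diakonikolas et al. (2026) reach $\tilde O(K\,\mathrm{opt})+\varepsilon$. All of these guarantees concern one fixed distribution.

We borrow several tools.

- The prediction rule is a version of the second-order Perceptron (Cesa-Bianchi et al., 2005).
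- Alternating Perceptron phases with rescaling is a technique from linear programming (Dunagan and Vempala, 2008; Hoberg and Rothvoss, 2017).
- Our normalization is related to D-optimal design (Kiefer and Wolfowitz, 1960) and radial isotropy (Forster, 2002), both of which give bounds that depend on the dimension.
- Random subcubes like those in Example 3.7 appear in local correction (Amireddy et al., 2024). Klartag and Regev (2011) analyzed a related sampling problem by hypercontractivity.
- Lemma 5.1 uses sample compression (Littlestone and Warmuth, 1986).

### 2.1 Notation

Let $\Phi(x)\in\mathbb R^N$ list an $L_2(\mu)$-orthonormal basis of the polynomials of degree at most $k$, starting with the constant $1$. We use $(1,x)$ for halfspaces, Hermite polynomials for the Gaussian, and multilinear monomials on the Boolean cube. Write
$$f(x)=\langle f,\Phi(x)\rangle,\qquad Z[x]=\Phi(x)^\top Z\,\Phi(x),\qquad \|f\|_A^2=f^\top Af,$$
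and set $\operatorname{sgn}0=1$. Let $\mathcal M$ be the set of mistake rounds and put $\mathrm{err}(f)=\#\{t\in\mathcal M:\operatorname{sgn}f(x_t)\ne y_t\}$. Thus $\min_f\mathrm{err}(f)\le\mathsf{OPT}$.

Fix $\varepsilon,\delta\in(0,1/2]$ and let $L=\log(NT/(\sigma\varepsilon\delta))$. Constants depend only on $k$, and $\tilde O$ hides powers of $L$. Put $D=N$ on the Boolean cube and $D=1$ otherwise. Running times count arithmetic operations on real numbers.

## 3 Soft Margins and Envelopes

The first property says that a polynomial is rarely very small. It is the condition of Frei et al. (2020), applied to the features $\Phi$.

**Definition 3.1.** The measure $\mu$ has *soft margin function* $\phi$ if $\mu\{|f(x)|\le\tau\}\le\phi(\tau)$ for all unit $f$ and all $\tau>0$.

**Example 3.2** (Carbery and Wright, 2001)**.** Every log-concave $\mu$ has soft margin function $\phi(\tau)=C\tau^{1/k}$.

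A soft margin lets us replace the best classifier in hindsight by one that has a hard margin and belongs to a fixed finite set. The proof is in Appendix A.

**Lemma 3.3.** There are a fixed finite set $\mathcal N\subset\mathbb R^N\setminus\{0\}$ and $\gamma\in(0,1]$, with $\log|\mathcal N|=O(DNL)$ and $\log(1/\gamma)=O(DL)$, such that the following holds with probability at least $1-\delta/4$. For every $f^*$ there is $f\in\mathcal N$ with $\mathrm{err}(f)\le\mathrm{err}(f^*)+O(NL)$ and
$$|f(x_t)|\ge\gamma\|f\|\,\|\Phi(x_t)\|\quad\text{for all }t.\tag{3.1}$$

The second property says that a polynomial is rarely very large compared with a given sum of squares.

**Definition 3.4.** A *potential* is a differentiable concave function $F$ on positive definite $N\times N$ matrices such that $\nabla F\succeq0$ and $F(cZ)=F(Z)+\log c$ for $c>0$. It is an *$(r,\ell)$-envelope* if for all $Z\succ0$ and all $f$,
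$$\mu\Big\{x: f(x)^2>r\,\big(f^\top\nabla F(Z)f\big)\,Z[x]\Big\}\le e^{-\ell}.\tag{3.2}$$

**Example 3.5** (Arbitrary measures)**.** By Cauchy–Schwarz, $N^{-1}\log\det Z$ is an $(N,\ell)$-envelope for every $\ell$.

The parameter $r$ will become the price of a wrong label. In the next two examples it does not depend on the dimension.

**Example 3.6** (Halfspaces)**.** In settings 1 and 2, for each $\ell\ge1$ there is an explicit $(C\ell^a,\ell)$-envelope.

*Proof.* For unit $v\in\mathbb R^{d+1}$ and any orthogonal projection $P$ of rank $q$ on $\mathbb R^d$,
$$\mu\{|v(x)|>C\ell^{a/2}\}\le \tfrac12e^{-\ell},\qquad \mu\{\|Px\|^2<cq\}\le2e^{-cq^{1/a}}.\tag{3.3}$$
In setting 1 these are the sub-Gaussian tail bound and the Hanson–Wright inequality. In setting 2 they are the sub-exponential tail bound and the small ball inequality of Paouris (2012), applied to the isotropic log-concave vector $Px$.

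Choose an integer $m=\Theta(\ell^a)$, $m\geq 2$, so that the second bound is at most $e^{-\ell}/4$ for $q=m-1$. If $m\ge N$, use Example 3.5. Otherwise put
$$F(Z)=\min_{\lambda>0}\Big\{\tfrac1m\log\det(I+Z/\lambda)+\log\lambda\Big\}.$$
This is a minimum of concave functions of $Z$, and it scales as required. The unique minimizer $\lambda$ makes $Q=Z(Z+\lambda I)^{-1}$ have trace $m$, and $\nabla F(Z)=m^{-1}(Z+\lambda I)^{-1}$.

Since $0\preceq Q\preceq I$ and $\operatorname{tr}Q=m$, the matrix $Q$ is a convex combination of rank-$m$ projections $\Pi$. The range of each $\Pi$ contains an $(m-1)$-dimensional subspace orthogonal to the constant coordinate. Hence $\mu\{\Pi[x]<c(m-1)\}\le e^{-\ell}/4$. If $Q[x]<c(m-1)/2$, then projections of total weight at least $1/2$ have $\Pi[x]<c(m-1)$. By Markov's inequality and $Z\succeq\lambda Q$, outside a set of measure $e^{-\ell}/2$,
$$Z[x]\ge c\lambda(m-1)/2.$$

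Let $\kappa^2=f^\top(Z+\lambda I)^{-1}f=m\,f^\top\nabla F(Z)f$, and write $f=Qf+v$. Since $QZ^{-1}Q\preceq(Z+\lambda I)^{-1}$, Cauchy–Schwarz gives $(Qf)(x)^2\le\kappa^2Z[x]$. Also $v=\lambda(Z+\lambda I)^{-1}f$, so $\|v\|^2\le\lambda\kappa^2$. By (3.3), $v(x)^2\le C\ell^a\lambda\kappa^2$ outside a second set of measure $e^{-\ell}/2$. Off both sets, $f(x)^2\le C\kappa^2Z[x]$, which is (3.2) with $r=Cm$. ∎

**Example 3.7** (Polynomials)**.** In setting 3, for each $\ell\ge1$ one can construct a $(C\ell^{2k},\ell)$-envelope with probability $1-\delta'$, in time $\mathrm{poly}(N,\ell,\log(1/\delta'))$.

*Proof.* Let $m=\lceil16\ell^2\rceil$. Define a random subcube $\mathcal C=\{x(z):z\in\{\pm1\}^m\}$ as follows.

- In Gaussian space, $x(z)=m^{-1/2}\sum_jz_jg_j$, with independent standard Gaussian vectors $g_j$.
- On the Boolean cube, $x(z)_i=\xi_iz_{\pi(i)}$, with independent uniform $\xi_i\in\{\pm1\}$ and $\pi(i)\in[m]$.

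In both cases $x(z)$ and $x(z')$ are $\rho$-correlated copies of $\mu$, where $\rho=\langle z,z'\rangle/m$.

We first show that $\mathcal C$ meets any set $E$ of measure $p\ge e^{-\ell}$ with probability at least $1/2$. Two-function hypercontractivity (O'Donnell, 2014) gives
$$\mathbb P\big(x(z)\in E,\ x(z')\in E\big)\le p^{2/(1+|\rho|)}\le p^2e^{2\ell|\rho|}.$$
For $\rho<0$, we apply it to $E$ and $-E$. Let $Y$ be the fraction of $z$ with $x(z)\in E$. Then $\mathbb EY=p$. For uniform $z,z'$, the variable $\rho$ is an average of $m$ independent signs, so
$$\mathbb EY^2\le p^2\big(\mathbb Ee^{\sqrt m|\rho|}\big)^{1/2}\le p^2(2\sqrt e)^{1/2}<2p^2.$$
Thus $\mathbb P(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2\ge1/2$.

Draw independent subcubes $\mathcal C_1,\dots,\mathcal C_q$. The sets $\{x:W[x]>0\}$, with $W$ symmetric, have VC dimension at most $N^2$. They therefore produce at most $(q2^m+1)^{N^2}$ patterns of meeting or missing $q$ subcubes. By the VC inequality, $q=O(N^2(m+\log N)+\log(1/\delta'))$ suffices for the following to hold with probability $1-\delta'$: every such set of measure at least $e^{-\ell}$ meets more than $q/4$ of the subcubes.

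Let the columns of $P_i$ be an orthonormal basis of $V_i=\operatorname{span}\Phi(\mathcal C_i)$. The map $z\mapsto\Phi(x(z))$ has degree at most $k$. So $V_i$ is spanned by its values at the $z$ with at most $k$ negative entries, and $r_i:=\dim V_i\le r_0:=(m+1)^k$. Define the potential
$$F(Z)=\frac1q\sum_i\frac1{r_i}\log\det(P_i^\top ZP_i).$$
Then $f^\top\nabla F(Z)f=q^{-1}\sum_i\kappa_i/r_i$, where
$$\kappa_i=f^\top P_i(P_i^\top ZP_i)^{-1}P_i^\top f=\max_{v\in V_i\setminus\{0\}}\frac{\langle f,v\rangle^2}{v^\top Zv}.$$
If $\mathcal C_i$ meets the set in (3.2) with $r=4r_0$, then $\kappa_i>4q^{-1}\sum_j\kappa_j$. This holds for at most $q/4$ indices. That set has the form $\{W[x]>0\}$, so its measure is below $e^{-\ell}$. ∎

## 4 Every Mistake Enlarges the Preconditioner

Take $C_0\ge1$ so that Section 3 supplies $(C_0\ell^a,\ell)$-envelopes. For a large enough constant $C_1$, define
$$\ell_j=2^jC_1\log\frac1{\sigma\varepsilon},\qquad h_j^2=2^{j+2}C_0\ell_j^a\qquad(j\ge0).$$
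Let $J$ be the least index with $\ell_J\ge3L$, and set
$$H=h_J,\qquad n=\lceil600H^2N\rceil,\qquad\beta=\frac1{5H^2n}.$$
Note that $12L\le H^2=O(L^{a+1})$.

For $j\le J$, let $F_j$ be a $(C_0\ell_j^a,\ell_j)$-envelope. In setting 3 these are drawn before the game with total failure probability $\delta/4$, and we condition on success. We use the potential
$$F=\sum_{j<J}2^{-j-1}F_j+2^{-J}F_J.$$
For $A\succ0$, let $Z_A$ maximize
$$G_A(Z)=F(Z)+\tfrac1N\log\det Z-\operatorname{tr}(AZ),$$
and let $\Psi(A)$ be the maximum value.

**Algorithm.** Start with $A=I$ and $b=0$. In round $t$:

1. Predict $\hat y_t=\operatorname{sgn}\langle A^{-1}b,\Phi(x_t)\rangle$.
2. Compute $s_t>0$ with $Z_A[x_t]\le s_t^2\le2Z_A[x_t]$, and put $\psi_t=\Phi(x_t)/s_t$.
3. On a mistake, set $b\leftarrow b+y_t\psi_t$ and $A\leftarrow A+\beta\psi_t\psi_t^\top$.
4. After every $n$-th mistake, reset $b$ to $0$ and begin a new *phase*. The matrix $A$ is kept.

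We write $A_t$ for the matrix at the start of round $t$, and $\omega(\lambda)=\lambda-1-\log\lambda$.

**Lemma 4.1.** The maximizer $Z_A$ exists and is unique. It satisfies
$$\nabla F(Z_A)\preceq A,\qquad N^{-1}A^{-1}\preceq Z_A\preceq2A^{-1}.\tag{4.1}$$
For all $Z\succ0$ and all $x$,
$$G_A(Z)\le\Psi(A)-\tfrac1N\,\omega\big(Z[x]/Z_A[x]\big).\tag{4.2}$$

*Proof.* Monotonicity and scaling give $F(Z)\le F(I)+\log\|Z\|$. So the strictly concave function $G_A$ tends to $-\infty$ at infinity and at the boundary of the cone, and it has a unique maximizer. There,
$$A=\nabla F(Z_A)+N^{-1}Z_A^{-1}.$$
Differentiating the scaling identity gives $\operatorname{tr}(\nabla F(Z)Z)=1$, so $\operatorname{tr}(AZ_A)=2$. These two equations imply (4.1).

Let $W=Z_A^{-1/2}ZZ_A^{-1/2}$. Bounding $F$ by its tangent at $Z_A$ gives
$$G_A(Z)\le\Psi(A)-\tfrac1N\big(\operatorname{tr}W-N-\log\det W\big)=\Psi(A)-\tfrac1N\sum_i\omega(\lambda_i(W)).$$
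The ratio $Z[x]/Z_A[x]$ is a convex combination of the eigenvalues of $W$. Since $\omega$ is convex and nonnegative, (4.2) follows. ∎

**Theorem 4.2.** On every input sequence, $M\le\beta^{-1}(6\log\operatorname{tr}A_{T+1}+3)$.

*Proof.* Consider a mistake in round $t$. For $Z\succ0$, put $\lambda=Z[x_t]/Z_{A_t}[x_t]$, so that $\psi_t^\top Z\psi_t\ge\lambda/2$. By (4.2) and $\beta N\le1$,
$$\Psi(A_t)-\Psi(A_{t+1})\ge\min_{\lambda>0}\Big\{\frac{\omega(\lambda)}N+\frac{\beta\lambda}2\Big\}=\frac1N\log\Big(1+\frac{\beta N}2\Big)\ge\frac\beta3.$$
Initially, $\Psi(I)\le F(I)+\max_{z>0}(2\log z-z)\le F(I)$. For any $A$, the choice $Z=I/\operatorname{tr}A$ gives $\Psi(A)\ge F(I)-2\log\operatorname{tr}A-1$. Summing over the mistakes proves the claim. ∎

**Remark 4.3** (Running time)**.** If $G_A(\hat Z)\ge\Psi(A)-1/(20N)$, then (4.2) shows that $s_t^2=\sqrt2\,\hat Z[x_t]$ is a valid choice. By (4.1) it suffices to search over $N^{-1}I\preceq A^{1/2}ZA^{1/2}\preceq2I$, where $G_A$ varies by $O(N)$. The ellipsoid method therefore finds $\hat Z$ in $\mathrm{poly}(N,L)$ operations. It needs to be rerun only after mistakes.

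## 5 The Perceptron Competes with the Best Classifier in Hindsight

If $f$ has the margin (3.1), then $\operatorname{tr}A$ can grow only as fast as $\|f\|_A^2$. It remains to bound the growth of this norm.

Let $B_t$ be the value of $A$ at the start of the phase containing $t$. For $f\ne0$, define
$$u_t(f)=\langle f,\psi_t\rangle/\|f\|_{B_t}.$$
If a phase starts with matrix $B$ and has so far made the mistakes $I$, then the current matrix satisfies
$$\|f\|_A^2=\|f\|_B^2\Big(1+\beta\sum_{t\in I}u_t(f)^2\Big).\tag{5.1}$$

### 5.1 Tail Bounds

Call round $t$ *stable* if $A_t\preceq2B_t$. Stability is determined before the round. On a stable round, (4.1) gives
$$\psi_t^\top B_t^{-1}\psi_t\le2N,\qquad \nabla F_j(Z_{A_t})\preceq2^{j+1}A_t\preceq2^{j+2}B_t.$$
So for any $g\neq0$ determined before a stable round, (3.2) and smoothness give
$$\mathbb P\big(|u_t(g)|>h_j\mid\text{past}\big)\le e^{-\ell_j}/\sigma\qquad(0\le j\le J).\tag{5.2}$$
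The best classifier depends on the whole game, so we need uniform versions of this bound.

**Lemma 5.1.** With probability at least $1-\delta/4$, the following hold in every phase. The matrix $A$ stays below twice its value at the start of the phase, including after the last update. Moreover, for all $f\ne0$,
$$\sum_{t\text{ in the phase}}u_t(f)^2\,\mathbf 1\{|u_t(f)|>2H\}\le n/72.\tag{5.3}$$

*Proof.* For a fixed $S\subseteq[T]$, the vector $g_t^S=B_t^{-1}\sum_{s\in S,\,s<t}\psi_s$ is determined before round $t$. Call $t$ *exceptional for $S$* if it is stable, $g_t^S\ne0$, and $u_t(g_t^S)>H$. By (5.2), any $i$ given rounds are all exceptional for $S$ with probability at most $(e^{-3L}/\sigma)^i$. Now
$$\sum_{i\ge1}\big(T^2e^{-3L}/\sigma\big)^i\le\delta/4.$$
So with probability $1-\delta/4$, every nonempty $S$ has fewer than $|S|$ exceptional rounds. Assume this event.

Fix a phase with starting matrix $B$, a vector $f$, and $h\ge2H$. Let $I$ be the set of stable rounds of the phase with $u_t(f)>h$, and suppose it is nonempty. Put $v_t=B^{-1/2}\psi_t$ and $w=0$. Go through $I$ in order. Whenever $\langle w,v_t\rangle\le H\|w\|$, select $t$ and add $v_t$ to $w$. Let $S$ be the selected set, which contains the first round of $I$.

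Each selection increases $\|w\|^2$ by at most $2H\|w\|+2N$. By induction, $\|w\|\le iH+\sqrt{2Ni}$ after $i$ selections. Each selection also increases the component of $w$ along the unit vector $B^{1/2}f/\|f\|_B$ by more than $h$. Hence $|S|\le8N/h^2$. Every unselected round of $I$ is exceptional for $S$, so $|I|\le16N/h^2$.

Applying this to $\pm f$, at most $32N/h^2$ stable rounds of the phase have $|u_t(f)|>h$. On stable rounds $|u_t(f)|\le\sqrt{2N}$. Summing over $h=2H,4H,\dots$ bounds the contribution of the stable rounds to (5.3) by
$$64N\log_2(2N)\le8H^2N\le n/72.$$

Finally, suppose that all rounds of the phase up to $t$ are stable. By (5.1), for all $f$,
$$\|f\|_{A_{t+1}}^2\le\|f\|_B^2\big(1+\beta(4H^2n+n/72)\big)\le2\|f\|_B^2.$$
The first round of a phase is stable, so induction completes the proof. ∎

**Lemma 5.2.** Let $X(f)$ be the sum of $u_t(f)^2$ over the stable rounds with $h_0<|u_t(f)|\le2H$. With probability at least $1-\delta/4$, every $f\in\mathcal N$ satisfies
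$$X(f)\le\varepsilon T/72+4H^2\log(4|\mathcal N|/\delta).$$

*Proof.* Fix $f$, and let $X_t\in[0,4H^2]$ be the contribution of round $t$. Since $h_{J+1}\ge2H$, (5.2) gives
$$\mathbb E[X_t\mid\text{past}]\le\frac1\sigma\sum_{j=0}^Jh_{j+1}^2e^{-\ell_j}\le\frac{C\ell_0^ae^{-\ell_0}}\sigma\le\frac\varepsilon{144}.$$
The last step holds for large $C_1$ because $\sigma\varepsilon\le1/2$. Using $e^z\le1+2z$ on $[0,1]$, we get
$$\mathbb E\exp\Big(\frac{X(f)}{4H^2}\Big)\le\exp\Big(\frac{\varepsilon T}{72\cdot4H^2}\Big).$$
Markov's inequality and a union bound over $\mathcal N$ finish the proof. ∎

### 5.2 Mistake Bounds

The next lemma is our counterpart of the risk decomposition of Frei et al. (2020). A wrong label costs $O(h_0^2)$, with no factor of $1/\gamma$.

**Lemma 5.3.** Assume the event of Lemma 5.1. Let $I$ be the mistakes of one phase, let $f\neq0$ misclassify $e$ of them, and write $u_t=u_t(f)$. Then
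$$\sum_{t\in I}u_t^2\le2h_0^2e+3R+\frac n{12},\qquad\text{where } R=\sum_{t\in I}u_t^2\mathbf 1\{|u_t|>h_0\}.$$

*Proof.* On a mistake, $y_tb^\top A^{-1}\psi_t\le0$, and $\psi_t^\top A^{-1}\psi_t\le N$ by (4.1). Since $A$ only increases, each mistake raises $\|b\|^2_{A^{-1}}$ by at most $N$. After the last update of the phase, and before any reset,
$$\sum_{t\in I}y_tu_t=\frac{\langle f,b\rangle}{\|f\|_B}\le\frac{\|f\|_A\|b\|_{A^{-1}}}{\|f\|_B}\le\sqrt{2nN}.$$
We have $y_tu_t=|u_t|$ where $f$ is correct, and $y_tu_t=-|u_t|$ on the other $e$ rounds. On those rounds the values $|u_t|$ sum to at most $h_0e+R/h_0$. Therefore
$$\sum_{t\in I}|u_t|\le\sqrt{2nN}+2h_0e+2R/h_0.$$
Now use $\sum_Iu_t^2\le h_0\sum_I|u_t|+R$ and $h_0\sqrt{2nN}\le n/12$. ∎

**Theorem 5.4.** In each of settings 1–3, the algorithm uses $\mathrm{poly}(N,L)$ operations per round. Against every adaptive $\sigma$-smooth adversary, with probability at least $1-\delta$,
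$$M\le C\log^a\!\Big(\frac1{\sigma\varepsilon}\Big)\min_f\mathrm{err}(f)+\varepsilon T+C\,DNL^{2a+3}.$$
In particular, the bound holds with $\mathsf{OPT}$ in place of $\min_f\mathrm{err}(f)$.

*Proof.* The running time follows from Example 3.7 and Remark 4.3. With probability $1-\delta$, the envelopes are valid and the events of Lemmas 3.3, 5.1 and 5.2 all hold. Apply Lemma 3.3 to a minimizer $f^*$ of $\mathrm{err}$, obtaining $f\in\mathcal N$. Put $U=\sum_{t\in\mathcal M}u_t(f)^2$.

Multiplying (5.1) over the phases gives $\|f\|_{A_{T+1}}^2\le\|f\|^2e^{\beta U}$. By (3.1),
$$\operatorname{tr}A_{T+1}=N+\beta\sum_{t\in\mathcal M}\|\psi_t\|^2\le N+\frac{\|f\|^2_{A_{T+1}}}{\gamma^2\|f\|^2}\le\frac{2N}{\gamma^2}e^{\beta U}.$$
Theorem 4.2 now gives
$$M\le6U+\Gamma,\qquad\text{where }\Gamma=\beta^{-1}\big(3+6\log(2N/\gamma^2)\big).$$

There are at most $M/n+1$ phases. Summing Lemma 5.3 over them and using (5.3),
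$$U\le2h_0^2\,\mathrm{err}(f)+3X(f)+\frac{M+n}8.$$
We substitute this bound and move $3M/4$ to the left, which yields
$$M\le48h_0^2\,\mathrm{err}(f)+72X(f)+3n+4\Gamma.$$
Here $h_0^2=O(\log^a(1/(\sigma\varepsilon)))$ and $\mathrm{err}(f)\le\mathrm{err}(f^*)+O(NL)$. Lemma 5.2 gives $72X(f)\le\varepsilon T+O(H^2DNL)$. Finally, $n+\Gamma=O(H^4DNL)$ and $H^4=O(L^{2a+2})$. ∎

The theorem charges the comparator only on the learner's mistakes. As a result, a pairwise reduction like that of Block and Simchowitz (2022) counts each wrong label at most once.

**Corollary 5.5** (Multiclass prediction)**.** Let the labels lie in $[K]$. Define $\mathsf{OPT}$ using the classifiers $x\mapsto\arg\max_if_i(x)$ with $\deg f_i\le k$, where ties go to the smallest index. In settings 1–3, a polynomial-time learner achieves, with probability $1-\delta$,
$$M\le C\log^a\!\Big(\frac K{\sigma\varepsilon}\Big)\mathsf{OPT}+\varepsilon T+CK^2DN(L+\log K)^{2a+3}.$$

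*Proof.* Run one binary learner for each pair $i<j$, with parameters $\varepsilon/K^2$ and $\delta/K^2$. Its output $+1$ means that $i$ beats $j$. Predict the class that wins all its comparisons, or an arbitrary class if there is none.

On a mistake, $y_t$ has lost some comparison. Give one such learner the label favoring $y_t$. In every other case, give each learner its own prediction as the label. Each multiclass mistake is then a mistake of exactly one binary learner. If the best multiclass classifier is correct on that round, then $\operatorname{sgn}(f_i-f_j)$ agrees with the label given to that learner. So the binary values of $\min_f\mathrm{err}(f)$ sum to at most $\mathsf{OPT}$. Now sum Theorem 5.4 over the pairs. ∎

**Remark 5.6** (Independent data)**.** For i.i.d. examples with marginal $\mu$, take $\sigma=1$, $\delta=\varepsilon$ and $T=\tilde O(DN/\varepsilon)$. The hypothesis of a uniformly random round has expected error $\mathbb EM/T=O(\mathrm{opt}\cdot\log^a(1/\varepsilon)+\varepsilon)$. Tuning $\varepsilon$ on held-out data gives a proper learner with error $O(\mathrm{opt}\log^a(1/\mathrm{opt})+\varepsilon)$. For adversarial label noise, this is the near-linear dependence that Diakonikolas et al. (2024) asked for.

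**Remark 5.7** (Limits)**.** For log-concave $\mu$, the first $N$ inputs are almost surely shattered. Labeling them at random forces $N/2$ expected mistakes with $\mathsf{OPT}=0$. Labeling $q$ rounds at random and the rest $+1$ forces $q/2$ expected mistakes with $\mathsf{OPT}\le q$. So the bound $\tilde O(\mathsf{OPT}+N)$ is optimal up to logarithmic factors.

At our running time, the factor multiplying $\mathsf{OPT}$ is also unlikely to be a constant. Every distribution on $\{\pm1\}^d$ is $2^{-d}$-smooth. A constant factor in Theorem 5.4 would therefore give a distribution-free, polynomial-time, constant-factor learner for halfspaces on the cube. Daniely (2016) rules this out under an assumption on refuting random XOR formulas.

## 6 Conclusion and Future Work

Halfspaces can be learned in polynomial time against adaptive smooth adversaries with arbitrary labels, at a logarithmic price per wrong label and with a nearly optimal additive term. Soft margins supply a comparator whose inverse margin is polynomial in the parameters. Envelopes keep the cost of its errors independent of the dimension while the algorithm rescales the space.

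Three questions remain. We do not know whether time polynomial in $1/(\sigma\varepsilon)$ allows a constant factor in the online game. We also do not know whether the additive term on the Boolean cube can be reduced to $\tilde O(N)$. Finally, efficiently computable envelopes for polynomials under general log-concave measures would extend Theorem 5.4 to that setting with no other change.

## A Remaining Proofs

*Proof of Lemma 3.3.* Suppose first that $\mu$ is log-concave. Since $\mathbb E_\mu\|\Phi\|^2=N$, Markov's inequality and smoothness show that, with probability $1-\delta/8$,
$$\|\Phi(x_t)\|\le R_0:=\sqrt{8NT/(\sigma\delta)}\quad\text{for all }t.$$
By Example 3.2, we can choose $\tau=(c\sigma/T)^k<1$ with $\phi(\tau)\le\sigma/(eT)$. Let $\mathcal N_0$ be a $(\tau/R_0)$-net of the unit sphere, with $\log|\mathcal N_0|=O(NL)$.

For fixed $g\in\mathcal N_0$, the probability that at least $V$ rounds have $|g(x_t)|\le\tau$ is at most $\binom TV(eT)^{-V}\le e^{-V}$. Take $V=\lceil\log(8|\mathcal N_0|/\delta)\rceil=O(NL)$. Then, with probability $1-\delta/8$, every $g\in\mathcal N_0$ has fewer than $V$ such rounds.

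Let $\mathcal N$ consist of the polynomials $g+i\tau/T$, for $g\in\mathcal N_0$ and $i=0,\dots,T$. We may assume that $f^*$ is a unit vector, replacing it by the constant $1$ if it is zero. Let $g$ be a nearest net point. Each round has $|g(x_t)+i\tau/T|<\tau/(2T)$ for at most one $i$. So some $f=g+i\tau/T$ has $|f(x_t)|\ge\tau/(2T)$ in every round. Since $\|f\|\le2$, this gives (3.1) with $\gamma=\tau/(4TR_0)$. Both $f(x_t)$ and $f^*(x_t)$ lie within $\tau$ of $g(x_t)$, so their signs differ on fewer than $V$ rounds.

Now let $\mu$ be uniform on the Boolean cube. The system
$$\operatorname{sgn}(f^*(x))\,f(x)\ge1\qquad(x\in\{\pm1\}^d)$$
is feasible: add a small positive constant to $f^*$ and rescale. The features span $\mathbb R^N$, so the feasible region has a vertex $f$. This vertex solves a nonsingular $N\times N$ system with $\pm1$ coefficients and right-hand side $(1,\dots,1)$. Let $\mathcal N$ be the set of solutions of all such systems, so that $|\mathcal N|\le2^{N^2}$. Cramer's rule gives $\|f\|_\infty\le N!$. Thus (3.1) holds with $\gamma=1/(N\cdot N!)$, and $\mathrm{err}(f)=\mathrm{err}(f^*)$. ∎
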